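\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\DeclareMathOperator{\err}{err}

\title[Metagenomes that evolve by copying and mutation]{Shotgun sequencing of metagenomes that evolve by copying and mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shotgun sequencing of a microbial community yields a pool of reads from which many genomes must be reassembled. For $M$ independent random genomes of length $N$, reads of length of order $\log(MN)$ suffice. Real genomes contain far longer repeats, created by tandem expansion, duplication and horizontal transfer. We study communities that evolve by point mutation and by an arbitrary family of operations that copy one segment onto another. We assume fixed genome lengths, complete error-free reads, mutation probabilities bounded below, and a copying rate per site that is at most a constant multiple of the mutation rate. In every such model, reconstruction is governed by an explicit function $\Psi(\ell)$. Up to a logarithmic weight, it is the rate of copies of length at least $\ell$ divided by the mutation rate of $\ell$ sites. Our first main result is that if $\Psi(\ell)\to0$, then a greedy algorithm succeeds with reads of length $O(\ell\log(MN)/\log\ell)$. Our second is that if $\Psi(\ell)\to\infty$ and $\ell\ge16\log(MN)$, then every algorithm fails with reads of length $\ell/8$. These lengths agree up to a constant when $\ell$ is at least a fixed power of $MN$. It follows that reads much longer than $\sqrt{MN}$ suffice in all of these models, and that this order is best possible. Our third result is that, in equilibrium, the greedy algorithm is optimal up to constant factors in both read length and error probability.
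\end{abstract}

\maketitle

\section{Introduction}

In a metagenomics experiment, the DNA of a whole community is broken into reads, and the genomes are recovered from the overlaps between these reads. The main obstacle is a repeat that is longer than a read. To choose a sequencing technology, one would like to know in advance how long the reads must be, given the size of the community and the biology of its members.

Existing answers are of two kinds. The first kind treats genomes as random strings with little or no memory. For one genome of length $N$, the critical read length is then a multiple of $\log N$ \cite{DFS,MBT}. Herring \cite{Herring} formulated the problem for $M$ independent IID genomes and proved upper and lower bounds of order $\log(MN)$. Levick and Shomorony \cite{LS} sharpened the constants for uniform binary strings, and Najafi et al.\ \cite{Najafi} treated genomes that differ from a reference at independent sites. The second kind of answer is deterministic. It expresses the critical read length through the longest interleaved and triple repeats of the genome \cite{Ukkonen,BBT}. These lengths are known only after the genome has been assembled, and in real genomes they are far larger than the IID model predicts \cite{BBT}. Herring names one source of this discrepancy, tandem repeats, as an open direction and as an obstacle to greedy assembly.

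Long repeats arise because DNA is copied from one place to another, and they decay because the copies mutate. Models based on these two forces reproduce the power laws observed for exact matches within genomes \cite{KM,MA} and between bacterial species \cite{Sheinman}. Those works study mean numbers of matches, and rigorous results on related models concern word frequencies and entropy \cite{LSBF}. To our knowledge, the read length needed for assembly has not been determined in any of these models.

We treat a general class of such models, in which the sources, targets and lengths of the copies are arbitrary and the copying rate per site is bounded. We make three contributions. First, we give a condition on the copying rates under which greedy assembly succeeds (Theorem \ref{Thm1}). Second, we show that the same function of the rates forces every algorithm to fail when it is large (Theorem \ref{Thm2}). The two read lengths differ by at most a logarithmic factor, and by a constant factor when they are polynomial in $MN$. Third, we prove that in equilibrium no algorithm improves on greedy assembly by more than constant factors (Theorem \ref{Thm3}). All three results apply to any chosen subset of the genomes as well as to the whole community.

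Section \ref{sect2} describes the model and states the results. Section \ref{sect3} collects preliminary lemmas, and Sections \ref{sect4} and \ref{sect5} prove the theorems. Section \ref{sect6} derives their consequences, and Section \ref{sect7} lists some questions that remain.

\section{Problem formulation and main results}\label{sect2}

\subsection{Probabilistic formulation of an evolving community}

Let $\A$ be a finite alphabet with at least two letters. A \emph{community} is a tuple $X=(X^1,\dots,X^M)$ of genomes in $\A^N$. We write
\[
n=MN\ge2
\]
for the number of its \emph{sites}, and $X(v)$ for the letter at site $v$. An \emph{interval} is a set of consecutive sites in one genome, and $X[S]$ is the word carried by the interval $S$.

A \emph{copy operation} $f$ is an ordered pair $(S_f,T_f)$ of distinct intervals of a common length $|f|$. If they are disjoint, then $f$ overwrites $T_f$ with the word in $S_f$. If they overlap with a shift of $d$ sites, then $f$ repeats the $d$ letters in $S_f\setminus T_f$ periodically throughout $S_f\cup T_f$. In both cases $X[S_f]=X[T_f]$ just after the operation. We say that $f$ \emph{touches} the sites of $S_f\cup T_f$, and any set containing one of them.

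Overlapping intervals give tandem repeats, and disjoint intervals in one genome give duplications. Intervals in different genomes give horizontal transfer or homologous recombination, or, when $|f|=N$, the replacement of one strain by a clone of another.

The community evolves in continuous time, with independent Poisson clocks. Each operation $f$ is applied at a rate $r_f\ge0$, and each application is a \emph{copy event}. Each site of genome $m$ \emph{mutates} at rate $1$, which means that its letter is replaced by a fresh sample from a distribution $p^m$. We fix constants $p_*>0$, $\kappa\ge1$ and $t_0\in(0,1]$, and we assume throughout that
\begin{equation}\label{hyp}
p^m(a)\ge p_*\ \text{ for all $m$ and $a$},\qquad
\sum_{f\text{ touches }v}r_f\le\kappa\ \text{ for every site $v$}.
\end{equation}
No symmetry or homogeneity of the rates is required.

The process starts at time $-t_0$ from an arbitrary community, possibly random but independent of the later events. The sample $X$ is its state at time $0$, and an event at time $-t$ has \emph{age} $t$. The model is \emph{in equilibrium} if the initial community has the stationary law of this irreducible Markov chain. With all $r_f=0$, the equilibrium model is the IID model of \cite{Herring}. Unless stated otherwise, $c,C,C_0,C_1$ denote positive constants that depend only on $p_*$, $\kappa$ and $t_0$. Logarithms are natural.

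For $2\le L\le N$, let $\mathcal R(X)$ be the multi-set of the words carried by all intervals of length $L$. As in \cite{Herring}, the sample is \emph{identifiable} if $\mathcal R(X)$ determines it up to the order of the genomes.

One is often interested in only some of the genomes. Let $U\subset\{1,\dots,M\}$ be nonempty, and use the same letter for the set of sites in these genomes. An \emph{algorithm for $U$} receives $\mathcal R(X)$, together with the first read of each genome in $U$ to indicate which genomes are wanted. It succeeds if it returns the multi-set $\{X^m:m\in U\}$. It may know all parameters of the model, and its running time is unrestricted. Let $\err_U(L)$ be the smallest failure probability of any such algorithm. When $U$ is the whole community we drop the subscript, and then
\[
\P(X\text{ is identifiable})\le1-\err(L).
\]

The \emph{greedy algorithm} repeatedly extends each first read by a read of greatest proper overlap, until the length is $N$. Let $D_U$ be the greatest length of two distinct intervals that carry the same word, at least one of them lying in $U$. If $D_U<L-1$, then the greedy algorithm succeeds. If $D<L-1$, then $X$ is also identifiable, and the first reads need not be supplied (Lemma \ref{lem:greedy}).

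\subsection{Identifiability result}

Our results are stated in terms of the nonincreasing function
\begin{equation}\label{Psi}
\Psi_U(\ell)=\frac1\ell\sum_{\substack{f\text{ touches }U\\ |f|\ge\ell}}r_f\Bigl(1+\log\frac{|f|}{\ell}\Bigr).
\end{equation}
To interpret it, note that a copy of length $|f|$ contains about $|f|/\ell$ pieces of length $\ell$, each of which mutates at rate $\ell$. The last intact piece disappears after a time of order $(1+\log(|f|/\ell))/\ell$. So $\Psi_U(\ell)$ estimates the number of past copy events that still have an intact piece of length $\ell$.

\begin{thm}\label{Thm1}
Assume \eqref{hyp}. If $2\le\ell\le N$ is an integer and
\[
L\ge C_0\,\ell\,\frac{\log n}{\log\ell},
\]
then
\[
\err_U(L)\le\P(D_U\ge L-1)\le C\bigl(\Psi_U(\ell)+n^{-2}\bigr).
\]
\end{thm}

A repeat need not come from a single copy event. It may be pieced together by many short events, or be passed along a chain of other genomes. Theorem \ref{Thm1} shows that all of these effects together cost at most a factor of order $\log n/\log\ell$. For example, if all operations have bounded length, then reads of length $O(\log n)$ suffice, as in the IID model.

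\subsection{Non-identifiability results}

The same function gives a lower bound for every algorithm.

\begin{thm}\label{Thm2}
Assume \eqref{hyp}.
\begin{enumerate}
\item If $\ell\ge\max(L,\log n)$ is an integer and $\psi=\Psi_U(8\ell)>0$, then
\[
\err_U(L)\ge c\min(1,\psi)\qquad\text{and}\qquad \err_U(L)\ge1-C\psi^{-1/5}.
\]
\item If $n\to\infty$, $\log M=o(N)$ and $L\le(1-\eta)\log n/\log|\A|$ for a fixed $\eta>0$, then $\err(L)\to1$.
\end{enumerate}
\end{thm}

Suppose that $n\to\infty$ and $\ell\ge n^\delta$ for a fixed $\delta>0$. Then the two theorems give the following dichotomy, with probability tending to one:
\begin{align*}
\Psi_U(\ell)\to0&\quad\Longrightarrow\quad\text{the greedy algorithm succeeds for }L\ge C_0\ell/\delta,\\
\Psi_U(\ell)\to\infty&\quad\Longrightarrow\quad\text{every algorithm fails for }L\le\ell/8 .
\end{align*}
In this range only the lengths and rates of the operations touching $U$ matter. Whether they are tandem, dispersed or homologous affects only the constants.

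For an individual genome, the longest repeat can be much longer than the reads that an optimal algorithm needs \cite{Ukkonen,BBT}. The next result rules out such a gap, in distribution, for all of our equilibrium models and at every scale.

\begin{thm}\label{Thm3}
Assume \eqref{hyp} and that the model is in equilibrium. For every integer $k\ge8$,
\[
\err_U(L)\ge\max\bigl(c,\,1-Ck^{-1/6}\bigr)\,\P(D_U\ge kL).
\]
In particular, if $8L<N$, then the greedy algorithm with reads of length $8L+1$ fails with probability at most $\err_U(L)/c$.
\end{thm}

\subsection{Consequences}

The first consequence requires no knowledge of the rates beyond \eqref{hyp}.

\begin{cor}\label{Cor1}
In every model satisfying \eqref{hyp},
\[
\P(X\text{ is not identifiable})\le\P(D\ge L-1)\le C\,\frac{MN}{L^2}.
\]
Conversely, if $\log n\le L\le N/16$, then there is such a model with $\err(L)\ge c\min(1,MN/L^2)$.
\end{cor}

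For a sequence of models with $n\to\infty$, call $\ell_*$ a \emph{critical scale} for $U$ if the greedy algorithm succeeds with probability tending to one whenever $L/\ell_*\to\infty$, and $\err_U(L)\to1$ whenever $L/\ell_*\to0$.

\begin{cor}\label{Cor2}
Assume \eqref{hyp} and let $n\to\infty$.
\begin{enumerate}
\item Fix $\alpha>1$. Suppose that each genome is touched by operations of length at least $x$ at total rate $O(Nx^{-\alpha})$ for all $x\ge1$, and $\Theta(Nx^{-\alpha})$ for $1\le x\le N/4$, with uniform constants. If $M\le N^{O(1)}$ and $|U|=o(N^\alpha)$, where $|U|$ counts genomes, then
\[
\ell_*=(|U|N)^{1/(1+\alpha)}
\]
is a critical scale. For fixed $y\ge1$ and all large $n$, we have $\err_U(\lceil y\ell_*\rceil)=\Theta(y^{-1-\alpha})$, with constants independent of $y$.
\item Suppose that all operations of positive rate have length $K$, that those touching $U$ have total rate $\Lambda$, and that $\min(K,\Lambda)\ge n^\delta$ for a fixed $\delta>0$. Then a critical scale is
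\[
\ell_*=\begin{cases}K&\text{if }\Lambda\ge K,\\ \Lambda\bigl(1+\log(K/\Lambda)\bigr)&\text{if }\Lambda<K.\end{cases}
\]
\end{enumerate}
\end{cor}

Part (1) covers, for instance, tandem arrays of a short motif whose lengths at creation follow a power law. In contrast to the IID model, no fixed multiple of the critical scale makes the error vanish.

In part (2), let $U$ be the whole community and let each site be copied at a rate of order one, so that $\Lambda$ is of order $n/K$. The critical scale increases with $K$ until $K$ is about $\sqrt n$, and then it decreases. Mean counts of matches \cite{MA} would suggest $\sqrt n$ for all larger $K$, because they are dominated by rare events that create many repeats at once. At the extreme $K=N$, suppose that each strain is replaced at rate one by a clone of a uniformly chosen other strain. The critical scale is then $M\log(N/M)$ for $N^{\delta}\le M\le N/2$.

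Finally, the factor $\log n/\log\ell$ cannot be removed by any criterion that sees only lengths and rates.

\begin{prop}\label{Prop1}
Let $M=2$ and $N\to\infty$, and let $K$ divide $N$ with $\log n\le K\le n^{o(1)}$. There are two equilibrium models satisfying \eqref{hyp}, with the same numbers, lengths and rates of operations, such that $K$ is a critical scale for one and $K\log n/\log K$ is a critical scale for the other.
\end{prop}

\section{Background, notation, and preliminary results}\label{sect3}

We start with the standard sufficient condition for assembly; compare \cite[Lemma 3.1]{Herring}.

\begin{lemma}\label{lem:greedy}
If $D_U<L-1$, then the greedy algorithm for $U$ succeeds. If $D<L-1$, then $X$ is identifiable.
\end{lemma}

\begin{proof}
The last $L-1$ letters of a read from $U$ occur at only one place in $X$. Hence the only read that can follow it with overlap $L-1$ is its true successor. If $D<L-1$, these overlaps arrange the reads into $M$ disjoint paths of $N-L+1$ reads each. Any community with the same reads must consist of the words spelled by these paths.
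\end{proof}

The letters of $X$ are dependent in a complicated way. We recover independence by isolating the mutations that have never been copied. Fix $\tau\in(0,t_0]$. For a site $v$, let $t(v)$ be the minimum of $\tau$ and the ages of all copy events touching $v$. A mutation at $v$ of age less than $t(v)$ is \emph{private}. Let $\F$ be the $\sigma$-field generated by the initial community, the copy events, and the mutations that are not private. Let $Y$ be the community obtained at time $0$ when all private mutations are omitted. Then $Y$ is $\F$-measurable. We call $v$ \emph{marked} if $X(v)\ne Y(v)$.

\begin{lemma}\label{lem:private}
Given $\F$, the letters $X(v)$ are independent. Moreover, $\P(X(v)\neq a\mid\F)\ge p_*t(v)/2$ for every letter $a$, and
\[
p_*t(v)/2\le\P(v\text{ is marked}\mid\F)\le\tau .
\]
\end{lemma}

\begin{proof}
The times $t(v)$ depend only on the copy events. Given $\F$, the private mutations at different sites are therefore independent Poisson processes. No copy event reads or writes $v$ at an age less than $t(v)$, so the private mutations at $v$ affect only $X(v)$. With probability $e^{-t(v)}$ there are none and $X(v)=Y(v)$. Otherwise $X(v)$ is a fresh sample, which differs from any given letter with probability at least $p_*$. Now use $t/2\le1-e^{-t}\le t$ for $t\le1$.
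\end{proof}

The next lemma lets us treat tandem and dispersed repeats together. Given an integer $\ell\ge1$, a \emph{block} is an interval of length $4\ell$. A \emph{twin pair} is an ordered pair $Q=(I,I')$ of disjoint blocks with $I\subset U$. We also write $Q$ for the set $I\cup I'$.

\begin{lemma}\label{lem:twins}
Let $S$ and $T$ be distinct intervals of length $k\ge8\ell$, at least one of which lies in $U$. Then $S\cup T$ contains at least $k/(60\ell)$ mutually disjoint twin pairs $(I,I')$ such that every community $x$ with $x[S]=x[T]$ has $x[I]=x[I']$.
\end{lemma}

\begin{proof}
Put $b=4\ell$. If $S$ and $T$ are disjoint, cut $\lfloor k/b\rfloor$ corresponding blocks from each.

Otherwise $S\cup T$ is an interval in $U$ of length $k+d$, where $d$ is the shift, and $x[S]=x[T]$ means that its word has period $d$. Let $d'$ be the least multiple of $d$ with $d'\ge b$, so that $d'<d+b$. Let $I_1,\dots,I_h$ be consecutive blocks starting at the left end of $S\cup T$, where $h=\lfloor k/b\rfloor-1\ge k/(3b)$. Each $(I_j,I_j+d')$ is a twin pair in $S\cup T$ with the required property, and it meets at most four of the others. We can therefore select at least $h/5\ge k/(60\ell)$ disjoint pairs.
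\end{proof}

We will need the Littlewood--Offord inequality of Erd\H os \cite{Erdos}. The vector form below follows from the real case by projecting onto a generic direction.

\begin{lemma}\label{lem:LO}
Let $u_1,\dots,u_J$ be nonzero vectors in a finite-dimensional real vector space, and let $\epsilon_1,\dots,\epsilon_J$ be independent fair bits. Then $\sum_j\epsilon_ju_j$ takes any given value with probability at most $\binom{J}{\lfloor J/2\rfloor}2^{-J}$. This bound is at most $(J+1)^{-1/2}$, and it is at most $1/2$ if $J\ge1$.
\end{lemma}

Lastly, the copy events form a Poisson process $\Pi$ of pairs $(f,t)$, where $t$ is the age, with intensity $r_f\,dt$. We recall the exponential formula and the Mecke formula \cite[Chapters 3 and 4]{LP}. For bounded $y$ and nonnegative $F$,
\begin{align}
\E\exp\Bigl(\sum_{(f,t)\in\Pi}y(f,t)\Bigr)&=\exp\Bigl(\sum_fr_f\int_0^{t_0}\bigl(e^{y(f,t)}-1\bigr)\,dt\Bigr),\label{expformula}\\
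\E\sum_{(f,t)\in\Pi}F(f,t,\Pi)&=\sum_fr_f\int_0^{t_0}\E F\bigl(f,t,\Pi\cup\{(f,t)\}\bigr)\,dt.\label{Mecke}
\end{align}

\section{Proof of identifiability result}\label{sect4}

We do not try to list the ways in which a repeat can form. Instead, we show that an interval with enough marked sites occurs nowhere else, whatever the history of the community, and then that every long interval has enough marked sites. The use of rare variants to tell the copies of a repeat apart is familiar from practice \cite{Sudmant,BP}.

Choose a constant $\ell_0\ge8$ such that for all $\ell\ge\ell_0$,
\begin{equation}\label{ell0}
e^{-p_*\ell^{1/3}/4}\le\ell^{-2/3}\le t_0,\qquad
\max\bigl(e^{\kappa/2}\ell^{-1/24},\ 2\ell^{-1/6},\ e\ell^{-1/12}\bigr)\le\ell^{-1/25}.
\end{equation}
In the next two lemmas, $\ell\ge\ell_0$ and $R\ge1$ are integers, and marked sites are defined with $\tau=\ell^{-2/3}$.

\begin{lemma}\label{lem:barcode}
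Let $A$ and $B$ be distinct intervals of length $R\ell$. Then
\[
\P\bigl(X[A]=X[B]\text{ and $A$ has at least $R/2$ marked sites}\bigr)\le2\ell^{-R/25}.
\]
\end{lemma}

\begin{proof}
Let $a_i$ and $b_i$ be the $i$th sites of $A$ and $B$. Even if $A$ and $B$ overlap, the edges $\{a_i,b_i\}$ form a disjoint union of paths, so they can be divided into two matchings. On the event in question, one of the matchings contains at least $R/4$ edges for which $a_i$ is marked.

Fix one matching and condition on $\F$. Put $z=\ell^{1/3}$. Define $\xi_i=0$ if $X(a_i)\ne X(b_i)$. Otherwise define $\xi_i=z$ if $a_i$ is marked and $\xi_i=1$ if it is not. By Lemma \ref{lem:private}, the $\xi_i$ are independent as $i$ ranges over the matching.

If $Y(a_i)=Y(b_i)$, then $\xi_i=z$ requires both sites to be marked, so
\[
\E[\xi_i\mid\F]\le1+z\tau^2=1+1/\ell .
\]
If $Y(a_i)\ne Y(b_i)$, then $\xi_i\neq0$ requires at least one of them to be marked, so
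\[
\E[\xi_i\mid\F]\le2z\tau=2\ell^{-1/3}\le1 .
\]
Thus the product of the $\xi_i$ over the matching has mean at most $e^R$. By Markov's inequality, it is at least $z^{R/4}$ with probability at most $e^R\ell^{-R/12}$. Adding the bounds for the two matchings and using \eqref{ell0} finishes the proof.
\end{proof}

Divide each genome, from the left, into \emph{cells} of length $\ell$, and discard any remainder. A \emph{window} is a union of $R$ consecutive cells in $U$.

\begin{lemma}\label{lem:dense}
The probability that some window has fewer than $R/2$ marked sites is at most
\[
\frac{12}{p_*}\Psi_U(\ell)+2n\ell^{-R/25}.
\]
\end{lemma}

\begin{proof}
Call a copy event \emph{long} if its length is at least $\ell$, and \emph{short} otherwise. A cell is \emph{crowded} if more than half of its sites are touched by short events of age less than $\tau$. A cell that is not crowded is \emph{young} if it is touched by a long event of age less than $\tau$, and \emph{old} otherwise. These types are $\F$-measurable. A cell is \emph{blank} if it has no marked site.

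\emph{Young cells.} Suppose that the most recent long event touching a young cell has age $t$. Then at least $\ell/2$ sites of the cell have $t(v)\ge t$. By Lemma \ref{lem:private}, the cell is blank with conditional probability at most $e^{-p_*\ell t/4}$. A long operation $f$ touches at most $6|f|/\ell$ cells. We group the young cells by their most recent long event and apply \eqref{Mecke}. The probability that some young cell in $U$ is blank is then at most
\begin{align*}
&\sum_{\substack{f\text{ touches }U\\|f|\ge\ell}}r_f\int_0^\infty\min\Bigl(1,\frac{6|f|}{\ell}e^{-p_*\ell t/4}\Bigr)dt\\
&\qquad=\frac{4}{p_*\ell}\sum_{\substack{f\text{ touches }U\\|f|\ge\ell}}r_f\Bigl(1+\log\frac{6|f|}{\ell}\Bigr)\le\frac{12}{p_*}\Psi_U(\ell).
\end{align*}

\emph{Crowded cells.} Fix a window $A$. Let $W$ be the sum of $|A\cap(S_f\cup T_f)|/(2\ell)$ over all short events $(f,t)$ with $t<\tau$. Each term lies in $[0,1]$, and $\E W\le\kappa\tau R/2$ by \eqref{hyp}. Since $\tau^{-y}-1\le y/\tau$ for $y\in[0,1]$, formula \eqref{expformula} gives
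\[
\E\,\tau^{-W}\le\exp(\E W/\tau)\le e^{\kappa R/2}.
\]
If $A$ has at least $R/4$ crowded cells, then $W\ge R/16$. This has probability at most $e^{\kappa R/2}\tau^{R/16}\le\ell^{-R/25}$.

\emph{Old cells.} At least $\ell/2$ sites of an old cell have $t(v)=\tau$. Given $\F$, the old cells are therefore blank independently, each with probability at most $e^{-p_*\ell\tau/4}\le\tau$. So $A$ has at least $R/4$ blank old cells with probability at most $2^R\tau^{R/4}\le\ell^{-R/25}$.

A window with fewer than $R/2$ marked sites has more than $R/2$ blank cells. It must then contain a blank young cell, or at least $R/4$ crowded cells, or at least $R/4$ blank old cells. There are at most $n$ windows, so the lemma follows from a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
The first inequality is Lemma \ref{lem:greedy}. Let $\ell\ge\ell_0$ and $R=\lceil100\log n/\log\ell\rceil$, so that $\ell^{-R/25}\le n^{-4}$. Every interval of length $(R+1)\ell$ in $U$ contains a window. Hence, if $D_U\ge(R+1)\ell$, some window $A$ carries the same word as another interval $B$. There are at most $n^2$ pairs $(A,B)$, so Lemmas \ref{lem:barcode} and \ref{lem:dense} give
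\begin{equation}\label{upper}
\P\bigl(D_U\ge(R+1)\ell\bigr)\le\frac{12}{p_*}\Psi_U(\ell)+4n^{-2}.
\end{equation}
For $\ell\le N$ we have $(R+1)\ell+1\le103\,\ell\log n/\log\ell$, which proves the theorem when $\ell\ge\ell_0$.

If $\ell<\ell_0$, apply \eqref{upper} with $\ell_0$ in place of $\ell$. Then $\Psi_U(\ell_0)\le\Psi_U(\ell)$, and for a large enough $C_0$ we have $(R+1)\ell_0+1\le C_0\log n\le L$.
\end{proof}

\section{Proof of non-identifiability results}\label{sect5}

If a mutation falls in the middle of one copy of a long repeat, then the reads do not show which copy carries it. As an operation on words, this is a case of the exchanges in \cite{Ukkonen,LS}. Herring's crossover \cite[Lemma 3.4]{Herring} is the related exchange for repeats at equal coordinates. To bound the success of every algorithm, we must also show that the alternatives are equally likely, and that they are not just reorderings of the same genomes.

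Throughout this section $\ell\ge L$ is an integer, and $\HH$ is the $\sigma$-field generated by the initial community and the copy events.

\begin{lemma}\label{lem:switch}
Let $(Q_j,t_j)$ be a finite $\HH$-measurable family of mutually disjoint twin pairs and ages $t_j\le t_0$. Suppose that for each $j$, the two blocks of $Q_j$ carry the same word at time $-t_j$ (after any event at that time), and no copy event of age less than $t_j$ touches $Q_j$. Put
\[
\nu=\sum_jp_*^2(\ell t_j)^2e^{-8\ell t_j}.
\]
Then every algorithm for $U$ satisfies
\[
\P(\text{success}\mid\HH)\le\min\Bigl(\nu^{-1/2},\ \frac{1+e^{-\nu}}2\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: independent fair bits.} At a site of genome $m$, mutations to the letter $a$ occur at rate $p^m(a)$. Split them into \emph{basic} mutations, at rate $p_*$, and the rest. Condition on $\HH$ and on all mutations except those in some $Q_j$ at an age less than $t_j$. The excepted mutations are never read by a copy event. Hence the conditioning determines $X$ outside the sets $Q_j$, and it determines the common word $w_j$ of the two blocks of $Q_j$ at time $-t_j$. The excepted mutations form independent Poisson processes, one for each $j$.

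Call $Q_j=(I_j,I_j')$ a \emph{switch} if it receives exactly two mutations of age less than $t_j$, both of which change the letter, and they are placed as follows:
\begin{itemize}
\item one, the \emph{anchor}, is at a position in $[1,\ell]$ of $I_j$;
\item the other, the \emph{mobile} mutation, is basic and is at a position in $(2\ell,3\ell]$ of either $I_j$ or $I'_j$.
\end{itemize}
The pairs are switches independently, with probabilities at least $(p_*\ell t_j)^2e^{-8\ell t_j}$. So the number $J$ of switches satisfies $\E s^J\le e^{-\nu(1-s)}$ for $0\le s\le1$. In particular,
\begin{equation}\label{Jbounds}
\P(J=0)\le e^{-\nu},\qquad \E\frac1{J+1}=\int_0^1\E s^J\,ds\le\frac1\nu .
\end{equation}

Now reveal everything except, for each switch, which of its two blocks received the mobile mutation. In particular, reveal the letter of that mutation and its position within the block. Basic mutations have the same intensity at all sites, so the hidden choices are independent fair bits $\epsilon_j$.

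\emph{Step 2: the data do not depend on the bits.} Since $L\le\ell$, a read containing one of the two possible sites of a mobile mutation lies within positions $(\ell,4\ell]$ of its block. On these positions the two blocks agree, apart from the mobile mutation. Changing $\epsilon_j$ therefore exchanges such reads between $I_j$ and $I_j'$, and it alters no other read. The first read of a genome contains neither site. So the output of the algorithm is independent of the bits.

\emph{Step 3: the correct answer does depend on the bits.} Let $G$ be the vector with entries
\[
G(i,w)=\#\{m\in U:\text{ the word $w$ occurs in $X^m$ starting at coordinate $i$}\},
\]
for $w\in\A^{3\ell}$. It is a function of the multi-set $\{X^m:m\in U\}$. Possible sites of mobile mutations in different blocks of one genome are more than $3\ell$ apart, so each interval of length $3\ell$ contains at most one of them. It follows that $G=G_0+\sum_j\epsilon_ju_j$, where the sum is over the switches and the vectors $G_0$ and $u_j$ do not depend on the bits.

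We claim that $u_j\ne0$. Suppose first that $I_j$ and $I'_j$ start at different coordinates. The vector $G$ determines how often each letter occurs in $U$ at each coordinate. Changing $\epsilon_j$ changes these counts at the coordinate of the mobile site of $I_j$. Suppose next that both blocks start at coordinate $i$, and let $w$ be the first $3\ell$ letters of $w_j$ with both mutations applied. The block $I_j$ begins with $w$ for exactly one value of $\epsilon_j$. The block $I'_j$ never does, because it lacks the anchor. So $G(i,w)$ changes, and the claim holds.

By Lemma \ref{lem:LO}, the algorithm now succeeds with probability at most $(J+1)^{-1/2}$, and at most $1/2$ if $J\ge1$. The result follows from \eqref{Jbounds} and Jensen's inequality.
\end{proof}

Next we use the second moment method to show that many twin pairs escape later copy events. Put $\varepsilon_0=\min(t_0/2,1/(32\kappa))$.

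\begin{lemma}\label{lem:survive}
Let $Q_1,\dots,Q_g$ be fixed disjoint twin pairs, with $g\ge1$. Suppose that $0<\varepsilon\le\varepsilon_0$, $t\le2\varepsilon$ and $\ell t\le\varepsilon(1+\log g)$. Then, with probability at least $1-C_1\varepsilon$, at least $g^{3/4}/4$ of the pairs are touched by no copy event of age less than $t$.
\end{lemma}

\begin{proof}
Let $\rho_{jk}$ be the total rate of the operations that touch both $Q_j$ and $Q_k$. By \eqref{hyp}, $\rho_{jk}\le\rho_{jj}\le8\kappa\ell$. Put $x=8\kappa\ell t$, so that
\[
x\le8\kappa\varepsilon(1+\log g)\le\tfrac14(1+\log g),\qquad e^x\le2g^{1/4}.
\]
Let $\chi_j$ be the indicator that $Q_j$ is untouched, and let $Z=g^{-1}\sum_je^{t\rho_{jj}}\chi_j$. Then
\[
\E Z=1,\qquad \E Z^2=g^{-2}\sum_{j,k}e^{t\rho_{jk}} .
\]

An interval of length at least $\ell$ that meets a block contains one of its positions $1,\ell,2\ell,3\ell,4\ell$. So operations of length at least $\ell$ contribute at most $10\kappa$ to $\rho_{jk}$. Let $\sigma_{jk}$ be the contribution of the shorter operations. Each of these touches at most four of the blocks, and therefore $\sum_kt\sigma_{jk}\le4x$. Since $e^{t\sigma_{jk}}\le1+t\sigma_{jk}e^x$, we obtain
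\[
\E Z^2\le e^{10\kappa t}\Bigl(1+\frac{4xe^x}{g}\Bigr)
\le e^{20\kappa\varepsilon}\Bigl(1+64\kappa\varepsilon\,\frac{1+\log g}{g^{3/4}}\Bigr)\le1+C\varepsilon .
\]
By Chebyshev's inequality, $Z\ge1/2$ with probability at least $1-4C\varepsilon$. On this event $\sum_j\chi_j\ge ge^{-x}/2\ge g^{3/4}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
(1) Consider the operations $f$ that touch $U$ and have $|f|\ge8\ell$. For each of them, fix a family of $g_f\ge|f|/(60\ell)$ twin pairs given by Lemma \ref{lem:twins}. For $0<\varepsilon\le\varepsilon_0$, put
\[
t_f=\varepsilon(1+\log g_f)/\ell .
\]
Since $1\le g_f\le n$ and $\ell\ge\log n$, we have $t_f\le2\varepsilon\le t_0$. Call a copy event $(f,t)$ \emph{timely} if $f$ is one of these operations and $t_f/2\le t\le t_f$. The number of timely events is Poisson with mean $\mu=\sum_fr_ft_f/2$. Because $1+\log(|f|/(8\ell))\le4(1+\log g_f)$, we have
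\[
\mu\ge\varepsilon\psi .
\]

A twin pair of a timely event \emph{survives} if no later copy event touches it. The event is \emph{good} if at least $g_f^{3/4}/4$ of its pairs survive. Let $V$ be the number of good events. By Lemma \ref{lem:survive} and \eqref{Mecke}, the expected number of timely events that are not good is at most $C_1\varepsilon\mu$.

Surviving pairs of different events are disjoint, because the later event touches every site of its own pairs. So Lemma \ref{lem:switch} applies to the family of all surviving pairs, each taken with the age of its event. For a timely event we have $\ell t\ge\varepsilon/2$ and $e^{-8\ell t}\ge g_f^{-1/4}/2$. Hence
\begin{equation}\label{nuV}
\nu\ge\frac{p_*^2\varepsilon^2}{32}\,V .
\end{equation}

For the first bound, take $\varepsilon=\min(\varepsilon_0,1/(2C_1))$. Then $\E V\ge\mu/2$ and $\E V^2\le\mu+\mu^2$, so the Cauchy--Schwarz inequality gives
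\[
\P(V\ge1)\ge\frac{\mu}{4(1+\mu)}\ge c\min(1,\psi).
\]
When $V\ge1$, Lemma \ref{lem:switch} and \eqref{nuV} bound the conditional failure probability below by a positive constant.

For the second bound, note that $V\ge\mu/2$ unless there are fewer than $3\mu/4$ timely events, or more than $\mu/4$ of them are not good. By the inequalities of Chebyshev and Markov, $\P(V<\mu/2)\le16/\mu+4C_1\varepsilon$. Lemma \ref{lem:switch} and \eqref{nuV} now yield
\[
1-\err_U(L)\le C\Bigl(\frac1{\varepsilon\psi}+\varepsilon+\frac1{(\varepsilon^3\psi)^{1/2}}\Bigr).
\]
If $\psi^{-1/5}\le\varepsilon_0$, take $\varepsilon=\psi^{-1/5}$. Otherwise the asserted bound is trivial for $C\ge1/\varepsilon_0$.

(2) The hypotheses imply $N\to\infty$ and $L=o(N)$. There are at most $(n+1)^{|\A|^L}$ multi-sets of reads and at most $|\A|^{LM}$ lists of first reads. Each multi-set of genomes has at most $M!$ orderings. All three numbers are $e^{o(n)}$, so a deterministic algorithm is correct on only $e^{o(n)}$ communities. Randomization cannot lower the smallest failure probability.

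Fix $\tau\in(0,t_0]$. By \eqref{hyp} and Markov's inequality, with probability at least $1-2\kappa\tau$ at least $n/2$ sites have $t(v)=\tau$. On this event, Lemma \ref{lem:private} shows that every community has conditional probability at most $e^{-p_*\tau n/4}$. Thus $1-\err(L)\le2\kappa\tau+o(1)$, and we let $\tau$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm3}]
Take $\ell=L$, $0<\varepsilon\le\varepsilon_0$ and $t=\varepsilon/L$. By the Markov property we may regard the state at time $-t$ as the initial community. By stationarity it has the same law as $X$, so it satisfies $D_U\ge kL$ with probability $\P(D_U\ge kL)$.

Condition on such a state. Lemma \ref{lem:twins} provides $g\ge k/60$ disjoint twin pairs whose blocks agree at time $-t$. By Lemma \ref{lem:survive}, with probability at least $1-C_1\varepsilon$ at least $g^{3/4}/4$ of them stay untouched. On this event Lemma \ref{lem:switch} applies with $\nu\ge c\varepsilon^2k^{3/4}$.

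With $\varepsilon=\min(\varepsilon_0,1/(2C_1))$, it follows that the conditional failure probability is at least a positive constant. For any $\varepsilon\le\varepsilon_0$, the conditional success probability is at most $C_1\varepsilon+C\varepsilon^{-1}k^{-3/8}$. The choice $\varepsilon=k^{-1/6}$ makes this at most $Ck^{-1/6}$, and that bound is trivial if $k^{-1/6}>\varepsilon_0$. The last assertion follows from the case $k=8$ and Lemma \ref{lem:greedy}.
\end{proof}

\section{Proof of the consequences}\label{sect6}

\begin{proof}[Proof of Corollary \ref{Cor1}]
Summing \eqref{hyp} over all sites gives $\sum_fr_f|f|\le\kappa n$. Since $1+\log x\le x$, we get $\Psi(\ell)\le\kappa n/\ell^2$. If $L\ge4C_0\sqrt n$, then $\ell=\lfloor L/(2C_0)\rfloor\ge\max(2,\sqrt n)$ satisfies the hypothesis of Theorem \ref{Thm1}, and $n^{-2}\le n/L^2$. For smaller $L$ the upper bound is trivial.

For the converse, choose $\lfloor N/(16L)\rfloor$ disjoint intervals of length $16L$ in each genome. Copy the first half of each onto its second half at rate one. Then $\Psi(8L)\ge n/(256L^2)$, and Theorem \ref{Thm2} applies with $\ell=L$.
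\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor2}]
In both parts $\ell_*\ge n^{\delta}$ for some fixed $\delta>0$. If $L\ge\ell_*$ and $n$ is large, then $\ell=\lfloor\delta L/(2C_0)\rfloor$ is at least $n^{\delta/2}$ and satisfies the hypothesis of Theorem \ref{Thm1}. For the lower bounds we use Theorem \ref{Thm2} with $\ell=\max(L,\lceil\log n\rceil)$, which is $o(\ell_*)$ if $L=o(\ell_*)$. It remains to evaluate $\Psi_U$.

In part (1), let $\Lambda_U(x)$ be the total rate of the operations of length at least $x$ that touch $U$. An operation touches at most two genomes, so $\Lambda_U$ is within a factor of two of the sum of the rates for the individual genomes. Hence, for $\ell\le N/4$,
\[
\Psi_U(\ell)=\frac1\ell\Bigl(\Lambda_U(\ell)+\int_\ell^\infty\Lambda_U(x)\frac{dx}x\Bigr)=\Theta\bigl((\ell_*/\ell)^{1+\alpha}\bigr),
\]
and the upper bound holds for all $\ell$. Since $\ell_*=o(N)$, both assertions follow.

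In part (2), $\Psi_U(\ell)=\Lambda(1+\log(K/\ell))/\ell$ for $\ell\le K$, and $\Psi_U(\ell)=0$ for $\ell>K$. Suppose that $\Lambda<K$ and put $s=1+\log(K/\Lambda)$. Then $\ell_*\le K$ and $\Psi_U(\ell_*)=1-(\log s)/s\in[1/2,1]$. If instead $\Lambda\ge K$, then $\Psi_U(\ell_*)\ge1$ and $\Psi_U$ vanishes beyond $\ell_*$. As $\ell\Psi_U(\ell)$ is nonincreasing, in both cases $\Psi_U(\ell)\le\ell_*/\ell$ for $\ell>\ell_*$ and $\Psi_U(\ell)\ge\ell_*/(2\ell)$ for $\ell\le\ell_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop1}]
Let the letters be uniform, and cut each genome into $b=N/K$ pieces of length $K$. Given a permutation $\pi$, copy piece $j$ of the first genome onto piece $\pi(j)$ of the second at rate one. For every $\pi$, we have $\Psi(K+1)=0$ and $\Psi(K)=N/K^2\to\infty$.

First let $\pi$ be the identity. Theorem \ref{Thm1} gives the upper bound $O(K\log n/\log K)$. The $b$ pairs of pieces are independent. A pair carries equal words if its most recent event is a copy, which has probability $1/(1+2K)$. Put $h=\lfloor\log b/(2\log(1+2K))\rfloor$. In each of $\lfloor b/h\rfloor$ disjoint groups of $h$ consecutive pairs, all pairs agree with probability at least $b^{-1/2}$. So $D\ge hK$ with probability tending to one. Since $h=\Theta(\log n/\log K)$, Theorem \ref{Thm3} gives the matching lower bound.

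Now let $\pi(j)=b+1-j$. Group each site of the first genome with the site onto which it is copied. Given the whole past of the copy events, these classes of two sites are independent, and each letter is uniform. Align two distinct intervals of length $W$. The operations all have different shifts, so at most $K$ aligned pairs of sites lie within a class. The other pairs form a multigraph of maximum degree at most four on the classes, and it has a matching of size at least $(W-K)/7$. Therefore
\[
\P(D\ge W)\le n^2|\A|^{-(W-K)/7},
\]
and $D=O(K)$ with probability tending to one. If $L=o(K)$, then $\err(L)\to1$ by Theorem \ref{Thm2}. Here we use part (1) with $\ell=\lfloor K/8\rfloor$ when $K\ge16\log n$, and part (2) otherwise.
\end{proof}

\section{Discussion and future work}\label{sect7}

Our results suggest a rule for experimental design. Up to the factors in Theorems \ref{Thm1} and \ref{Thm2}, a read is long enough when mutations hit it more often than copies of at least its length involve the genomes of interest. Several questions remain.

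\textit{Other Mechanisms}. The proofs of Theorems \ref{Thm1} and \ref{Thm3} use only that an operation reads and writes within $S_f\cup T_f$. These theorems therefore also hold for inversions, for conversion that acts only between similar sequences, and for slippage that acts only on periodic words. Theorem \ref{Thm2} holds in the presence of such operations if \eqref{Psi} is summed over the unconditional copies alone. We do not have an explicit matching formula when the long copies themselves depend on the sequence.

\textit{Insertions and Fast Copying}. Our operations preserve the genome length, whereas many real duplications are insertions. We have also kept $\kappa$ fixed, which excludes populations where the ratio of copying to mutation grows with the size of the problem. It would be useful to remove both restrictions.

\textit{Limit Laws}. We have not tried to optimize the constants. In the setting of Corollary \ref{Cor2}(1), with homogeneous rates, we expect the rescaled critical read length to have a Fr\'echet limit whose scale distinguishes tandem from dispersed copying.

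\textit{Noisy Data}. The proof of Theorem \ref{Thm1} separates the copies of a repeat by a few marked sites. With read errors, these sites must be detected by comparing many reads, and this appears hardest inside tandem arrays. The location of the copies may then matter even at polynomial scales.

\begin{thebibliography}{99}

\bibitem{BBT} G. Bresler, M. Bresler and D. Tse, Optimal assembly for high throughput shotgun sequencing, \emph{BMC Bioinformatics} 14 (Suppl.\ 5) (2013), S18.

\bibitem{BP} A. V. Bzikadze and P. A. Pevzner, Automated assembly of centromeres from ultra-long error-prone reads, \emph{Nature Biotechnology} 38 (2020), 1309--1316.

\bibitem{DFS} M. Dyer, A. Frieze and S. Suen, The probability of unique solutions of sequencing by hybridization, \emph{J. Comput. Biol.} 1 (1994), 105--110.

\bibitem{Erdos} P. Erd\H os, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.

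\bibitem{Herring} M. Herring, A probabilistic analysis of shotgun sequencing for metagenomics, arXiv:2201.05029 (2022).

\bibitem{KM} M. V. Koroteev and J. Miller, Scale-free duplication dynamics: a model for ultraduplication, \emph{Phys. Rev. E} 84 (2011), 061919.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LS} K. Levick and I. Shomorony, Fundamental limits of multiple sequence reconstruction from substrings, arXiv:2305.05820 (2023).

\bibitem{LSBF} H. Lou, M. Schwartz, J. Bruck and F. Farnoud, Evolution of $k$-mer frequencies and entropy in duplication and substitution mutation systems, \emph{IEEE Trans. Inform. Theory} 66 (2020), 3171--3186.

\bibitem{MA} F. Massip and P. F. Arndt, Neutral evolution of duplicated DNA: an evolutionary stick-breaking process causes scale-invariant behavior, \emph{Phys. Rev. Lett.} 110 (2013), 148101.

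\bibitem{MBT} A. S. Motahari, G. Bresler and D. Tse, Information theory of DNA shotgun sequencing, \emph{IEEE Trans. Inform. Theory} 59 (2013), 6273--6289.

\bibitem{Najafi} A. Najafi, D. Nashta-ali, S. A. Motahari, M. Khani, B. H. Khalaj and H. R. Rabiee, Fundamental limits of pooled-DNA sequencing, arXiv:1604.04735 (2016).

\bibitem{Sheinman} M. Sheinman, K. Arkhipova, P. F. Arndt, B. E. Dutilh, R. Hermsen and F. Massip, Identical sequences found in distant genomes reveal frequent horizontal transfer across the bacterial domain, \emph{eLife} 10 (2021), e62719.

\bibitem{Sudmant} P. H. Sudmant et al., Diversity of human copy number variation and multicopy genes, \emph{Science} 330 (2010), 641--646.

\bibitem{Ukkonen} E. Ukkonen, Approximate string-matching with $q$-grams and maximal matches, \emph{Theoret. Comput. Sci.} 92 (1992), 191--211.

\end{thebibliography}

\end{document}
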